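\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\title{Rough paths from discrete hedging:\\
a Bichteler--Dellacherie theorem for continuous prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rough kernel hedging measures profit and loss by a rough integral, whereas a
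trader earns a left-point Riemann sum. We determine when the two agree, for an
arbitrary continuous adapted $\R^d$-valued price $X$ in a frictionless market
where rebalancing may take place at any stopping times. First, if the gains of
the $d^2$ strategies ``hold $X^j$ units of asset $l$'' are bounded in
probability over all rebalancing schedules, then $X$ and its discrete iterated
integrals satisfy rough path bounds in $p$-variation for every $p>2$. No moment,
regularity or martingale hypothesis is made. Second, four properties are
equivalent: the timing of these strategies offers no free lunch; their gains
converge in law as the mesh vanishes; the gains of all controlled strategies
converge in probability to rough integrals; and, locally and after a time change,
$X$ has a lift of Brownian size whose conditional drift is negligible at small
scales. Such a price is tangent at almost every time to a possibly degenerate
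It\^o Brownian rough path. The feature map of signature kernel hedging, computed
from observed prices, converges along all schedules exactly in these markets.
\end{abstract}

\section{Introduction}

A hedge is executed by trading at finitely many dates, so its profit and loss
(P\&L) is a left-point Riemann sum. A continuous-time integral describes trading
to the extent that it approximates this sum, whichever dates the trader picks.
The It\^o integral does so for semimartingales. The Bichteler--Dellacherie
theorem \cite{Bi,BSV} gives a converse: if the gains of all simple predictable
strategies bounded by one are bounded in probability, then the price is a
semimartingale.

Signature methods use a smaller class of strategies, which suggests that they
apply to a larger class of prices. The hedging method of \cite{LNP} relies on the
lead-lag lift, which \cite{FHL} obtain from discrete observations of a
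semimartingale. Mu\c{c}a Cirone and Salvi \cite{MS} drop this assumption. They
model the price as a rough path and represent the P\&L of every strategy in a
reproducing kernel Hilbert space (RKHS) by one Hilbert-valued rough integral.
A rough integral, however, is a limit of compensated sums, and the compensating
terms are not trades in the underlying. This leaves open which markets the rough
formulation adds.

Several sufficient conditions are known. For semimartingales, rough path bounds
follow from L\'epingle's inequality \cite{Lep} and its extensions \cite{CF,FZ}.
Along a prescribed sequence of partitions, Property (RIE) of \cite{PP,ALP} turns
rough integrals into limits of trading gains. It assumes both that the discrete
iterated integrals converge and that they obey uniform variation bounds.
Dependence on the partitions is studied in \cite{CD,Co}, and \cite{DKP} give
necessary and sufficient pathwise conditions for the invariance of quadratic
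variation and L\'evy area among paths of assumed regularity.

Less is known about what trading alone forces. In \cite{KT}, non-exploding
realised power variation along stopping times is shown to imply the existence of
one-sided limits. In \cite{Vo,PP}, the regularity of typical price paths is
derived by allowing all simple strategies with nonnegative capital. Finally,
\cite{IS} start from a one-dimensional rough path and take its rough integrals as
the definition of gains. Within their framework, a Kreps--Yan condition leads
back to time-changed Brownian motion.

\paragraph{Contributions.}
We assume only that the price is continuous and adapted. We show that boundedness
in probability of $d^2$ explicit gains, over all stopping-time schedules, already
implies rough path bounds (Theorem~\ref{thm:bounded}). We then characterise the
markets in which rough integrals are the limits of trading gains along all such
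schedules: by a no-arbitrage condition, by convergence in law, and by an
infinitesimal condition (Theorem~\ref{thm:main}). In particular the lift and its
variation bounds are conclusions. These markets are Brownian at small scales
(Theorem~\ref{thm:tangent}), and they are exactly those in which the discretised
signature feature map converges (Corollary~\ref{cor:kernel}). The condition is
not one on quadratic variation alone: it can hold for every fixed basket of two
assets and fail for the pair (Proposition~\ref{prop:example}).

The main step constructs a clock from boundedness in probability, by means of an
exponential Snell envelope. In that clock we use a John--Nirenberg argument, as
in \cite{LeJN}, and the dyadic expansion behind L\^e's stochastic sewing lemma
\cite{Le}. The arbitrage construction mixes strategies across scales in the
spirit of \cite{Vo}.

\paragraph{Outline of the paper.}
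Section~\ref{sec:example} introduces the problem through quadratic hedging.
Section~\ref{sec:general} states the general results, and Section~\ref{sec:sig}
applies them to signature kernels. Section~\ref{sec:two} treats a two-asset
example. The general results are proved in the appendices.

\section{Motivating Example - Discrete Quadratic Hedging}\label{sec:example}

We work on a filtered probability space $(\Omega,\cF,(\cF_t),\bP)$ satisfying the
usual conditions. The price $X:[0,T]\to\R^d$ is continuous and adapted. We
subtract its initial value, so that $X_0=0$, and write $X_{s,t}=X_t-X_s$.

A \emph{schedule} $\pi=(\tau_i)_{i\ge0}$ is a nondecreasing sequence of stopping
times with $\tau_0=0$ which a.s.\ reaches $T$ in finitely many steps. We identify
it with its random finite set of dates. Its \emph{mesh} is
$|\pi|=\operatorname{ess\,sup}\max_i(\tau_{i+1}-\tau_i)$. Limits as $|\pi|\to0$
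are taken along every sequence of schedules with vanishing mesh. We abbreviate
$X_i=X_{\tau_i,\tau_{i+1}}$ and $\E_i=\E[\,\cdot\mid\cF_{\tau_i}]$. \emph{Tight}
means bounded in probability.

\subsection{Feature Map $\Phi^\pi$}

Let $K$ be an operator-valued kernel on price histories, with RKHS $\cH_K$. A
strategy $f\in\cH_K$ rebalanced along $\pi$ earns
\[
 \sum_i\langle f(X|_{[0,\tau_i]}),X_i\rangle=\langle f,\Phi^\pi\rangle_{\cH_K},
 \qquad \Phi^\pi:=\sum_iK(X|_{[0,\tau_i]},\cdot)X_i .
\]
For a claim $H$ and initial capital $H_0$, the quadratic hedger minimises
$\E(H-H_0-\langle f,\Phi^\pi\rangle)^2+\lambda\|f\|^2$. The theory of \cite{MS}
replaces $\Phi^\pi$ by the rough integral
$\Phi=\int_0^TK(X|_{[0,t]},\cdot)\,d\mathbf X_t$. We ask when
$\Phi^\pi\to\Phi$.

The simplest test is the strategy that holds $X^j$ units of asset $l$. Its gain up
to time $t$ is the $(j,l)$ entry of $\X^\pi_{0,t}$, where
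\[
 \X^\pi_{s,t}:=\sum_{[u,v]}X_{s,u}\otimes X_{u,v}
\]
and the sum runs over the partition of $[s,t]$ induced by $\pi$. These $d^2$
strategies will turn out to decide the question.

\subsection{Timing Arbitrage}

If the gain depends on the schedule, one may try to run the same strategy long on
one schedule and short on another.

\begin{definition}
A \emph{timing trade} is a process
$t\mapsto(\X^\pi_{0,t}-\X^\sigma_{0,t})^{jl}$, where $\pi,\sigma$ are schedules.
Its mesh is $|\pi|\vee|\sigma|$. A \emph{timing arbitrage} is a sequence $G^n$ of
finite convex combinations of timing trades, with largest mesh tending to zero,
such that $\inf_tG^n_t\to0$ in probability but $G^n_T$ does not tend to zero in
probability.
\end{definition}

The positions of such trades vanish uniformly with the mesh. Excluding timing
arbitrage is much weaker than excluding all arbitrage: the price $X_t=t$ has no
timing arbitrage.

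\section{A General Theory}\label{sec:general}

\subsection{Bounded Gains}

For a two-parameter function $A$, put
$\|A\|_q=(\sup_{\cP}\sum_{[s,t]\in\cP}|A_{s,t}|^q)^{1/q}$, the supremum being over
all partitions of $[0,T]$.

\begin{theorem}\label{thm:bounded}
Let $X$ be continuous and adapted. The family $\{\X^\pi_{0,T}\}$, indexed by all
schedules, is tight if and only if, for every $p>2$, $\|X\|_p<\infty$ a.s.\ and
the family $\{\|\X^\pi\|_{p/2}\}$ is tight.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:clock}.
\end{proof}

The hypothesis concerns terminal values along nonanticipating dates. The
conclusion is a supremum over all partitions, chosen with knowledge of the whole
path. Brownian motion shows that $p=2$ cannot be included.

\subsection{Convergent Gains}

A \emph{lift} $\mathbf X=(X,\X)$ is given by a continuous $\R^{d\times d}$-valued
function $\X_{s,t}$, measurable with respect to $\cF_t$, which satisfies Chen's
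relation $\X_{s,t}=\X_{s,u}+\X_{u,t}+X_{s,u}\otimes X_{u,t}$. It is a
\emph{$p$-rough path} if $\|X\|_p+\|\X\|_{p/2}<\infty$ a.s.

Let $p\in(2,3)$ and let $\cH$ be a separable Hilbert space. A \emph{controlled
path} is a random continuous pair $(Y,Y')$ with values in
$\mathcal L(\R^d,\cH)\times\mathcal L(\R^{d\times d},\cH)$, such that $Y'$ has
finite $p$-variation and $Y_{s,t}-Y'_s(X_{s,t}\otimes\cdot)$ has finite
$p/2$-variation. Its rough integral against a $p$-rough path is the pathwise
limit of $\sum_{[s,t]}(Y_sX_{s,t}+Y'_s\X_{s,t})$ as the mesh vanishes \cite{FH}.

A \emph{time change} is a family $(\gamma_s)_{s\ge0}$ of $[0,T]$-valued stopping
times, nondecreasing and $1$-Lipschitz in $s$, with $\gamma_0=0$ and
$\zeta:=\inf\{s:\gamma_s=T\}<\infty$. We always write
\[
 \cG_s=\cF_{\gamma_s},\qquad Z_s=X_{\gamma_s},\qquad
 \Z_{s,t}=\X_{\gamma_s,\gamma_t}.
\]

\begin{definition}
A lift is \emph{balanced} if there are a time change and a constant $L$ such that
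\begin{equation}\label{B1}
 \E\big[|Z_{s,t}|^2+|\Z_{s,t}|\,\big|\,\cG_s\big]\le L(t-s)
 \quad\text{for all }s\le t,
\end{equation}
and, $ds\otimes d\bP$-almost everywhere, as $h\downarrow0$ through the rationals,
\begin{equation}\label{B2}
 \E[Z_{s,s+h}\mid\cG_s]=o(\sqrt h),\qquad \E[\Z_{s,s+h}\mid\cG_s]=o(h).
\end{equation}
Here we use jointly measurable versions. The lift is \emph{locally balanced} if
there are stopping times $\rho_b$ with $\bP(\rho_b=T)\to1$ such that each lift
stopped at $\rho_b$ is balanced.
\end{definition}

For comparison, a continuous semimartingale has conditional drift $O(h)$ after
localisation and a time change.

\begin{theorem}\label{thm:main}
For a continuous adapted $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is no timing arbitrage.
\item[(b)] Each entry of $\X^\pi_{0,T}$ converges in law as $|\pi|\to0$.
\item[(c)] There is a lift $\mathbf X$ such that, for every $p\in(2,3)$, it is a
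$p$-rough path and every controlled path satisfies
\[
 \sum_iY_{\tau_i}X_i\longrightarrow\int_0^TY\,d\mathbf X
 \quad\text{in probability as }|\pi|\to0 .
\]
\item[(d)] $X$ has a locally balanced lift.
\end{enumerate}
In that case the lifts in (c) and (d) are unique and equal, and
$\|\X^\pi-\X\|_{p/2}\to0$ in probability for every $p>2$.
\end{theorem}

\begin{proof}
See Appendices~\ref{app:cauchy} and~\ref{app:balanced}.
\end{proof}

\begin{remark}
Continuous semimartingales satisfy (b). By Young integration, so do their sums
with continuous adapted processes of finite $q$-variation, $q<2$.
Section~\ref{sec:two} gives an example that is not even a Dirichlet process. It
is essential that all schedules are allowed. A typical Brownian trajectory, viewed
as a deterministic price, has convergent gains along dyadic grids, but it violates
(b) because its $2$-variation is infinite.
\end{remark}

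\subsection{Small Scales}

Under these conditions, $\sum_iX_i\otimes X_i$ converges, uniformly in the time
horizon, to the bracket $[X]_t=X_t\otimes X_t-\X_{0,t}-\X_{0,t}^\top$. The bracket
therefore has positive semidefinite increments. Let $\alpha_t$ be its derivative,
which exists almost everywhere.

\begin{theorem}\label{thm:tangent}
Suppose that $X$ satisfies the conditions of Theorem~\ref{thm:main}. For almost
every $t\in(0,T)$, as $h\downarrow0$,
\[
 \big(h^{-1/2}X_{t,t+hu},\;h^{-1}\X_{t,t+hu}\big)_{u\in[0,1]}
 \Longrightarrow\Big(B_u,\int_0^uB\otimes dB\Big)_{u\in[0,1]} .
\]
The convergence is in law for the uniform topology, jointly with any
$\cF_t$-measurable random variable. Here $B=\alpha_t^{1/2}W$, where $W$ is a
standard Brownian motion independent of $\cF_t$, and the integral is It\^o's.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:tangent}.
\end{proof}

\begin{remark}
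This delimits the rough models whose P\&L is the limit of trading in the
underlying along all schedules. Whatever H\"older exponent is postulated, the
price must have finite $p$-variation for every $p>2$. The lift can be geometric
only if $[X]=0$. Among $\frac12$-self-similar prices with stationary increments,
only mixtures of Brownian motions can qualify.
\end{remark}

\section{Signature Kernels for Hedging}\label{sec:sig}

Let $S^\pi_t$ be the signature on $[0,t]$ of the piecewise linear interpolation of
$\hat X_t=(t,X_t)$ along $\pi$. It lies in the Hilbert completion $\mathbf H$ of
the tensor algebra over $\R^{1+d}$. For the signature kernel \cite{SCFLY}, the
feature map computed from observed prices is
\[
 \Phi^\pi_{\rm sig}=\sum_iS^\pi_{\tau_i}\otimes X_i\in\mathbf H\otimes\R^d .
\]
Its definition requires no lift.

\begin{corollary}\label{cor:kernel}
The map $\Phi^\pi_{\rm sig}$ converges in law as $|\pi|\to0$ if and only if $X$
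satisfies the conditions of Theorem~\ref{thm:main}. In that case:
\begin{enumerate}
\item[i.] $\Phi^\pi_{\rm sig}\to\int_0^TS_t\otimes d\mathbf X_t$ in probability,
where $S$ is the signature of the time-augmented weakly geometric lift
$(X,\X+\frac12[X])$.
\item[ii.] $\Phi^\pi\to\Phi$ in probability for every kernel $K$ with separable
RKHS such that $t\mapsto K(X|_{[0,t]},\cdot)$ is controlled.
\item[iii.] Fix $n$ independent training copies of the market, a convex loss
$\ell:\R\to[0,\infty)$ and $\lambda>0$. For either feature map, the minimiser of
\[
 \frac1n\sum_{m=1}^n\ell\big(H_m-H_0-\langle f,\Phi_m^\pi\rangle\big)
 +\lambda\|f\|^2
\]
converges in norm, in probability, to the minimiser computed from the rough
features.
\end{enumerate}
\end{corollary}

\begin{proof}
The entries of $\X^\pi_{0,T}$ are coordinates of $\Phi^\pi_{\rm sig}$, so
convergence in law implies (b). Assume conversely the conditions of
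Theorem~\ref{thm:main}. Claim ii is a case of (c).

Between two dates, the second level of the interpolated price is
$\X^\pi+\frac12\sum X_i\otimes X_i$. By Theorems~\ref{thm:bounded}
and~\ref{thm:main}, the lifts of the interpolations have tight $p$-variation and
converge uniformly in probability to $(X,\X+\frac12[X])$. Continuity of Young
pairing and of Lyons' extension, together with factorial decay
\cite[Ch.~9]{FV}, gives $S^\pi\to S$ uniformly in $\mathbf H$, in probability.

Let $\Pi$ be the projection onto words ending in a price letter. By Chen's
relation,
\[
 \Pi S^\pi_T=\Phi^\pi_{\rm sig}
 +\tfrac12\sum_iS^\pi_{\tau_i}\otimes\hat X_i\otimes X_i+o_\bP(1),
\]
since $\sum_i|\hat X_i|^3\to0$. The sums $\sum_i|X_i|^2$ are tight and the
realised covariations converge uniformly. Hence $\Phi^\pi_{\rm sig}$ tends to
$\Pi S_T-\frac12\int S\otimes d[X]=\int S\otimes d\mathbf X$, which is i.

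For iii, the minimisers lie in a ball whose radius does not depend on $\pi$. The
objectives converge uniformly on this ball, and they are $2\lambda$-strongly
convex.
\end{proof}

\section{A Two-Asset Example}\label{sec:two}

Identify $\R^2$ with $\mathbb C$, and let $W=W^1+iW^2$ be a planar Brownian motion
generating the filtration. Take $T=e^{-3}$ and
\[
 \Lambda(r)=\log(1/r),\qquad \vartheta=\log\Lambda,\qquad k=e^{i\vartheta},\qquad
 X_t=\int_0^tk(t-u)\,dW_u .
\]

\begin{proposition}\label{prop:example}
Every basket $Y=\operatorname{Re}(cX)$, $|c|=1$, satisfies the conditions of
Theorem~\ref{thm:main}, but $X$ has a timing arbitrage. Moreover, in this
filtration $\operatorname{Re}X$ is not the sum of a local martingale and a process
with zero quadratic variation along uniform grids.
\end{proposition}

\begin{proof}
We have $|k'|=1/(r\Lambda)$ and $|k''|\le1/(r^2\Lambda)$. Integration by parts
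gives the continuous version $X_t=k(t)W_t-\int_0^tk'(r)W_{t-r,t}\,dr$.

Let $\rho$ be the first time at which the bound
$|W_{u,v}|\le b\sqrt{(v-u)\Lambda(v-u)}$ fails for some past pair $u<v$. By
L\'evy's modulus of continuity, $\bP(\rho\ge T)\to1$ as $b\to\infty$. Replace $W$
for the moment by $W$ stopped at $\rho$. Then
\[
 \E[X_{s,s+h}\mid\cF_s]
 =(k(s+h)-k(s))W_s-\int_0^s\big(k'(r+h)-k'(r)\big)W_{s-r,s}\,dr .
\]
Use the bound on $k'$ for the first term and for $r\le h$, and the bound on $k''$
for $r>h$. The modulus of the right side is at most
\[
 Cb\int_0^h\frac{dr}{\sqrt{r\Lambda(r)}}
 +Cbh\int_h^T\frac{dr}{r^{3/2}\sqrt{\Lambda(r)}}
 \le C'b\sqrt{h/\Lambda(h)} .
\]
Since $|k|=1$, the conditional variance of $Y_{s,t}$ is
$\E[t\wedge\rho-s\wedge\rho\mid\cF_s]$. Thus the lift
$\frac12\big(Y_{s,t}^2-(t\wedge\rho-s\wedge\rho)\big)$ is balanced, with
$\gamma_s=s\wedge T$. Letting $b\to\infty$, the gains of the original basket
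converge in probability, which gives (b).

Return to the original $W$, and take the uniform grid with step $h=T/n$. Since
$|\vartheta'(r)|\le1/r$,
\[
 \operatorname{Im}\E[\overline{X_s}X_{s+h}]
 =2\int_0^s\sin\big(\vartheta(r+h)-\vartheta(r)\big)dr
 =2\int_s^{s+h}\vartheta-2\int_0^h\vartheta+O(h).
\]
Summing over the grid, the mean of $(\X^\pi_{0,T})^{12}-(\X^\pi_{0,T})^{21}$ is at
most $-2T\vartheta(h)+O(1)$, which tends to $-\infty$. A tight family in the first
two Wiener chaoses, constants included, is bounded in $L^2$ by hypercontractivity.
Hence (b) fails for $X$, and so does (a).

Finally, $\int_0^h|k(r)-k(h)|^2dr\le2h/\Lambda(h)^2$. Together with the bound on
the conditional mean, this gives $\sum_i|X_i-k(h)W_i|^2\to0$ in probability.
Therefore $\sum_i(\operatorname{Re}X_i)W^1_i=T\cos\vartheta(h)+o_\bP(1)$, which
has no limit. Under the stated decomposition it would have one.
\end{proof}

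\section{Conclusion}

For continuous prices and rebalancing at arbitrary stopping times, either the
timing of linear strategies offers a free lunch, or there is a unique rough path
whose integrals are the limits of all controlled trading gains. The second
alternative is the range in which rough kernel hedging describes discrete trading
along every schedule. It extends beyond semimartingales, but contains no price of
infinite $p$-variation with $p>2$. We have not treated jumps, frictions, or the
statistical limit $n\to\infty$, $\lambda\to0$.

\appendix

\section{Preliminaries}\label{app:prelim}

Processes and the filtration are extended constantly after $T$. Matrices carry the
Hilbert--Schmidt norm. We write $\osc(s,t)$ for the diameter of $X([s,t])$, and
$w(r)=\sup_{|t-s|\le r}|X_{s,t}|$. Limits of random variables are in probability
unless stated otherwise.

A \emph{germ} is a continuous random function $A_{s,t}$, $s\le t$, which is
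$\cF_t$-measurable and vanishes on the diagonal. Put
$\delta A_{s,u,t}=A_{s,t}-A_{s,u}-A_{u,t}$. Given a schedule, put
$A_i=A_{\tau_i,\tau_{i+1}}$. A \emph{selected sum} of $A$ is a sum
$\sum_i\one_{\Gamma_i}A_i$ with $\Gamma_i\in\cF_{\tau_i}$. The selected sums of a
stopped germ $A_{\cdot\wedge\rho,\cdot\wedge\rho}$ are selected sums of $A$. We
use three algebraic facts.

\emph{Insertion.} Inserting a date $u$ between consecutive dates $v\le v'$ adds
$X_{v,u}\otimes X_{u,v'}$ to $\X^\pi_{0,T}$. Thus $m$ insertions change
$\X^\pi_{0,t}$ by at most $m\,w(|\pi|)^2$. Similarly,
\begin{equation}\label{defect}
 \delta\X^\pi_{s,u,t}=X_{s,u}\otimes X_{u,t}-X_{v,u}\otimes X_{u,v'},
\end{equation}
where $v\le u\le v'$ are the points nearest to $u$ in the partition of $[s,t]$
induced by $\pi$. In particular $|\delta\X^\pi_{s,u,t}|\le2\osc(s,u)\osc(u,t)$.

\emph{Selection.} Let $\sigma=(\tau_i)$ and $\Gamma_i\in\cF_{\tau_i}$. Form the
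schedule $\sigma'$ by adding to $\sigma$ the dates of $\pi$ in those intervals
$[\tau_i,\tau_{i+1}]$ for which $\Gamma_i$ occurs. Then
\begin{equation}\label{select}
 \X^{\sigma'}_{0,t}-\X^\sigma_{0,t}
 =\sum_i\one_{\Gamma_i}\X^\pi_{\tau_i\wedge t,\tau_{i+1}\wedge t}.
\end{equation}

\emph{Realised variance.} We have
\begin{equation}\label{qv}
 Q^\pi_t:=\sum_i|X_{\tau_i\wedge t,\tau_{i+1}\wedge t}|^2
 =|X_t|^2-2\operatorname{tr}\X^\pi_{0,t}.
\end{equation}

Inserting a fixed fine grid shows that (b) implies tightness of
$\{\X^\pi_{0,T}\}$ over all schedules.

\begin{lemma}\label{lem:comp}
Consider finitely supported real sequences $(\xi_i)$, bounded by a common constant
$b$. Suppose that $\xi_i$ is measurable at step $i+1$ of a discrete filtration,
and let $m_i$ be its conditional mean at step $i$. Selected sums are formed with
events $\Gamma_i$ known at step $i$.
\begin{enumerate}
\item[i.] If the selected sums are tight, then so is $\sum|m_i|$. Its tail is
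controlled by $b$ and the tails of the selected sums.
\item[ii.] If $\sum\xi_i^2\to0$, then $\sum\one_{\Gamma_i}(\xi_i-m_i)\to0$ for any
choice of events.
\item[iii.] If all selected sums tend to zero, then $\sum\xi_i^2\to0$ and
$\sum|m_i|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V=\sum\xi_i^2$, and let $V'$ be the sum of the conditional second moments.
A sum $\sum\pm\xi_i$ is a difference of two selected sums. The Paley--Zygmund
inequality for independent random signs therefore gives
\[
 \bP(V>8x^2)\le24\sup_\Gamma\bP\Big(\Big|\sum\one_{\Gamma_i}\xi_i\Big|>x\Big).
\]
Stopping when the partial sums of $V$ exceed $x$, or just before those of $V'$
exceed $y$, gives Lenglart's inequalities
\begin{align*}
 \bP(V'>y)&\le\bP(V>x)+(x+\E\max_i\xi_i^2)/y,\\
 \bP\Big(\Big|\sum\one_{\Gamma_i}(\xi_i-m_i)\Big|>z\Big)&\le\bP(V'>y)+y/z^2 .
\end{align*}
All three claims follow, using $\max_i\xi_i^2\le V\wedge b^2$ and the events
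$\{m_i>0\}$ and $\{m_i<0\}$.
\end{proof}

\begin{lemma}\label{lem:JN}
Let $Y$ be a continuous process in a separable metric space $(E,\varrho)$, adapted
to a filtration $(\cG_s)$ satisfying the usual conditions. Suppose that
$\E[\varrho(Y_s,Y_t)^2\mid\cG_s]\le L(t-s)$ for all $s\le t$. Then, for finite
stopping times $\theta$ and $q\ge1$,
\begin{equation}\label{JN1}
 \E\Big[\sup_{u\le h}\varrho(Y_\theta,Y_{\theta+u})^q\,\Big|\,\cG_\theta\Big]
 \le C_q(Lh)^{q/2}.
\end{equation}
For bounded stopping times $\theta\le\theta'$,
\begin{equation}\label{JN2}
 \E\sup_{\theta\le u\le\theta'}\varrho(Y_\theta,Y_u)^2\le CL\,\E(\theta'-\theta).
\end{equation}
\end{lemma}

\begin{proof}
Take $L=1$, and fix $s$ and $t=s+h$. Approximation from above and Fatou's lemma
give $\E[\varrho(Y_\rho,Y_t)^2\mid\cG_\rho]\le h$ for stopping times
$\rho\in[s,t]$. By the triangle inequality,
$\E[\varrho(Y_\rho,Y_{\rho'})^2\mid\cG_\rho]\le4h$ for stopping times
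$s\le\rho\le\rho'\le t$. So each successive displacement of size $4\sqrt h$ is
completed by time $t$ with conditional probability at most $1/4$. Hence
\[
 \bP\Big(\sup_{u\le h}\varrho(Y_s,Y_{s+u})\ge4k\sqrt h\,\Big|\,\cG_s\Big)
 \le4^{-k}.
\]
This proves \eqref{JN1} at deterministic times. Approximation from above extends
it to $\theta$.

Let $\Delta=\theta'-\theta$. For each integer $k$, let $O_k$ be
$\one_{\{\Delta>2^k\}}$ times the largest distance from $Y_{\theta+2^k}$ attained
on $[\theta+2^k,\theta+2^{k+1}]$. The sum $M=\sum_kO_k$ is square integrable by
\eqref{JN1}, and it dominates the supremum of the distances in \eqref{JN2}. Both
$\sum_{j<k}O_j$ and $\{\Delta>2^k\}$ are $\cG_{\theta+2^k}$-measurable. Therefore
\[
 \E M^2\le C\sum_k\E\big[\one_{\{\Delta>2^k\}}(2^{k/2}M+2^k)\big]
 \le C\,\E[M\sqrt\Delta]+C\,\E\Delta .
\]
The Cauchy--Schwarz inequality gives \eqref{JN2}.
\end{proof}

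\section{Construction of the Clock}\label{app:clock}

\begin{lemma}\label{lem:clock}
Let $B$ be a bounded germ with values in a Euclidean space, and put
$a(\tau,\sigma)=|\E[B_{\tau,\sigma}\mid\cF_\tau]|$. Suppose that
$\bP(\sum_ia(\tau_i,\tau_{i+1})>x)\le\varphi(x)$ for all schedules, where
$\varphi(x)\to0$ as $x\to\infty$. Then there is a time change with
\[
 a(\gamma_s,\gamma_t)\le t-s\qquad\text{for all }s\le t .
\]
The tail of $\zeta$ is controlled by $\varphi$ and $T$ alone.
\end{lemma}

\begin{proof}
Let $D$ be the set of dyadic multiples of $T$ in $[0,T]$. Call a stopping time
simple if it takes finitely many values, all in $D$. For simple $\tau$, define
\[
 U_\tau=\operatorname*{ess\,inf}
 \E\Big[\exp\Big(-\sum_ia(\tau_i,\tau_{i+1})\Big)\,\Big|\,\cF_\tau\Big],
\]
the infimum being over finite sequences of simple times
$\tau=\tau_0\le\dots\le\tau_n=T$. Two such sequences can be pasted along an event
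of $\cF_\tau$. Hence the infimum is a decreasing limit, and $U_\tau=U_t$ on
$\{\tau=t\}$.

Prefixing $\tau$ to a sequence that starts at a simple $\sigma\ge\tau$ gives
$U_\tau\le e^{-a(\tau,\sigma)}\E[U_\sigma\mid\cF_\tau]$. Thus $(U_t)_{t\in D}$ is
a $[0,1]$-valued submartingale with $U_T=1$, and
\begin{equation}\label{snell}
 U_\tau\,a(\tau,\sigma)\le\E[U_\sigma-U_\tau\mid\cF_\tau].
\end{equation}

Let $\Gamma=\{U_\tau<\varepsilon\}$. Along a minimising sequence we obtain
$e^{-x}(\bP(\Gamma)-\varphi(x))\le\E[\one_\Gamma U_\tau]\le\varepsilon$. Apply
this to the first time in a finite subset of $D$ at which $U<\varepsilon$, or to
$T$ if there is none. Exhausting $D$ gives
\begin{equation}\label{lower}
 \bP\Big(\inf_DU<\varepsilon\Big)\le\varphi(x)+\varepsilon e^x .
\end{equation}
In particular $\inf_DU>0$ a.s.

Let $Y_t$ be the right limit of $U$ at $t<T$, and let $Y_t=1$ for $t\ge T$. This
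is a bounded c\`adl\`ag submartingale. Let $V$ be its predictable compensator, so
that $V_0=0$ and $\E V_T\le1$. Given arbitrary stopping times
$\tau\le\sigma\le T$, round them strictly upwards to finer and finer dyadic grids,
capped at $T$. Continuity and boundedness of $B$, and right continuity of the
filtration, allow us to pass to the limit in \eqref{snell}:
\[
 Y_\tau\,a(\tau,\sigma)\le\E[V_\sigma-V_\tau\mid\cF_\tau].
\]
Consequently $a(\tau,\sigma)\le\E[C_\sigma-C_\tau\mid\cF_\tau]$ for all bounded
stopping times $\tau\le\sigma$, where
\[
 C_t=t+\int_{(0,t]}\frac{dV_u}{\inf_{r<u}Y_r}.
\]
The process $C$ is predictable and c\`adl\`ag, and $C_t-t$ is nondecreasing.

Put $\beta_s=\inf\{t:C_t\ge s\}$. Then $\beta$ is $1$-Lipschitz,
$C_{\beta_s}\ge s$, and $\beta_t$ is a predictable time for $t>0$
\cite[I.2.13]{JS}. Let $\sigma_m$ announce $\beta_t$. Since $C_{\sigma_m}<t$, we
have $C_{\sigma_m\vee\beta_s}-C_{\beta_s}\le t-s$, and so
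$a(\beta_s,\sigma_m\vee\beta_s)\le t-s$. Let $m\to\infty$ and set
$\gamma=\beta\wedge T$. Finally $\zeta\le C_T\le T+V_T/\inf_DU$, so \eqref{lower}
controls the tail of $\zeta$.
\end{proof}

\begin{proposition}\label{prop:reg}
Let $X$ and a matrix-valued germ $A$ be bounded by $b$. Suppose that:
\begin{enumerate}
\item[i.] $|\delta A_{s,u,t}|\le2\osc(s,u)\osc(u,t)$;
\item[ii.] the variables $Q^\pi_T$ and the selected sums of $A$ are tight over all
schedules;
\item[iii.] $\sum_i|A_i|^2\to0$ as the mesh vanishes.
\end{enumerate}
Then there is a time change such that, for every $q\ge2$,
\begin{equation}\label{moments}
 \E\big[\osc(\gamma_s,\gamma_t)^{2q}+|A_{\gamma_s,\gamma_t}|^q
 \,\big|\,\cG_s\big]\le C_{q,d}(t-s)^q .
\end{equation}
For $p>2$, the variable $\|X\|_p+\|A\|_{p/2}$ is a.s.\ finite. Its tail is
controlled by $p,d,b,T$ and the tails in ii.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:comp}(i), Lemma~\ref{lem:clock} applies to
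$B_{s,t}=(|X_{s,t}|^2,A_{s,t})$. Lemma~\ref{lem:JN} then gives the bound on the
oscillation.

For $J=[u,v]$, write $A_J=A_{\gamma_u,\gamma_v}$ and $m_J=\E[A_J\mid\cG_u]$. By
construction $|m_J|\le|J|$. If $J',J''$ are the halves of $J$, put
$\delta_J=A_J-A_{J'}-A_{J''}$. Let $\cP_k$ be the partition of $[s,t]$ into $2^k$
equal intervals, and set
\[
 \Sigma_k=\sum_{J\in\cP_k}m_J+\sum_{j<k}\sum_{J\in\cP_j}\delta_J .
\]
Then $A_{[s,t]}-\Sigma_k=\sum_{J\in\cP_k}(A_J-m_J)$. This tends to zero by iii
and Lemma~\ref{lem:comp}(ii), because $\gamma$ is Lipschitz. Moreover,
\[
 \Sigma_{k+1}-\Sigma_k=\sum_{J\in\cP_k}(m_{J'}+m_{J''}+\delta_J-m_J).
\]
The summands are martingale differences. By i and the oscillation bound, their
$L^q$ norms conditional on $\cG_s$ are at most $C|J|$. Burkholder's inequality
bounds the conditional $L^q$ norm of the sum by $C2^{-k/2}(t-s)$. Since
$|\Sigma_0|\le t-s$, summation and Fatou's lemma prove \eqref{moments}.

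It remains to chain. Fix $S>0$. Let $K_m$ be the maximum of $\osc(J)^2+|A_J|$ over
the $2^m$ dyadic subintervals of $[0,S]$, where $\osc(J)$ is the oscillation of
$Z$. By \eqref{moments}, $\|K_m\|_{L^q}\le CS2^{m/q-m}$. Taking $q$ large, we see
that $K=\sup_m2^{2m/p}K_m$ has expectation at most $C(S,p,d)$.

An interval $I$ with dyadic endpoints is a union of consecutive dyadic intervals
$J$, with at most two of each length. By i,
\[
 \osc(I)^2+|A_I|\le\sum_J|A_J|+2\Big(\sum_J\osc(J)\Big)^2\le C_{S,p}K|I|^{2/p}.
\]
By continuity this holds for all $I\subset[0,S]$. On $\{\zeta\le S\}$ it bounds
the variations, which are invariant under the time change.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Since $|\X^\pi_{0,T}|\le\|\X^\pi\|_{p/2}$, only one direction needs proof. Suppose
that $\{\X^\pi_{0,T}\}$ is tight. By \eqref{qv} and \eqref{select}, the realised
variances and the selected sums of $\X^\pi$ are tight, uniformly in $\pi$. For a
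stopping time $\rho$, the variable $\X^\pi_{0,\rho}$ is a selected sum. Hence
$\sup_t|\X^\pi_{0,t}|$ is tight as well.

Fix $\pi$, and stop $X$ and $\X^\pi$ when $|X|+|\X^\pi_{0,\cdot}|$ first reaches
$b$. For large $b$, stopping before $T$ is unlikely, uniformly in $\pi$. By
\eqref{defect}, the stopped germ is bounded in terms of $b$ and satisfies i of
Proposition~\ref{prop:reg}. It satisfies iii because it is continuous and vanishes
on every interval with no date of $\pi$ in its interior. The tail bound of that
proposition does not depend on $\pi$.
\end{proof}

\section{Convergence in Probability}\label{app:cauchy}

We show that each of (a) and (b) implies
\begin{enumerate}
\item[(e)] $\X^\pi_{0,T}$ converges in probability as $|\pi|\to0$.
\end{enumerate}
Two schedules can be compared with their union. It therefore suffices to prove
that $\X^\pi_{0,T}-\X^\sigma_{0,T}\to0$ along sequences with $\sigma\subset\pi$
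and $|\sigma|\to0$. We suppress the index of the sequence and put $w=w(|\sigma|)$.

\subsection{(b) Implies (e)}

By Theorem~\ref{thm:bounded}, $\|\X^\pi\|_{3/2}$ is tight. Let $\varepsilon\to0$
so slowly that $\varepsilon^{-3/2}w^2\to0$. Put $\rho_0=0$, and let $\rho_{k+1}$
be the first time at which $|\X^\pi_{\rho_k,\cdot}|$ reaches $\varepsilon$, capped
at $T$. At most $\varepsilon^{-3/2}\|\X^\pi\|_{3/2}^{3/2}$ of these times lie in
$(0,T)$. Inserting them in $\sigma$ or in $\pi$ thus changes the gains by
$o_\bP(1)$.

Let $\sigma'=(\tau_i)$ be $\sigma$ with these times inserted. By \eqref{defect},
$|\X^\pi_i|\le2\varepsilon+2w(T)w$ on each of its intervals. Hence
\[
 \sum_i|\X^\pi_i|^2\le\max_i|\X^\pi_i|^{1/2}\,\|\X^\pi\|_{3/2}^{3/2}\to0 .
\]
Fix an entry. Let $\xi_i$ be that entry of $\X^\pi_i$, truncated to $[-1,1]$. With
probability tending to one the truncation has no effect. Let $m_i=\E_i\xi_i$, and
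let $x$ be the same entry of $\X^{\sigma'}_{0,T}$.

Apply \eqref{select} with $\Gamma_i=\{m_i>0\}$. By Lemma~\ref{lem:comp}(ii), we
obtain schedules of vanishing mesh whose gain is $x+\sum m_i^++o_\bP(1)$. By (b),
this gain and $x$ have the same limit law, so
\[
 \E\Big[\arctan\Big(x+\sum m_i^+\Big)-\arctan x\Big]\to0 .
\]
The integrand is nonnegative and $x$ is tight. Therefore $\sum m_i^+\to0$, and
likewise $\sum m_i^-\to0$. Lemma~\ref{lem:comp}(ii) now gives $\sum\xi_i\to0$.
Up to $o_\bP(1)$, this sum is the chosen entry of
$\X^\pi_{0,T}-\X^\sigma_{0,T}$.

\subsection{(a) Implies (e)}

\emph{Step 1: the convex hull of the realised variances is tight.}
Otherwise there are $c>0$ and finite convex combinations
$\bar Q^n=\sum_r\lambda_rQ^{\pi_r}_T$ with $\bP(\bar Q^n>n^2)>c$. Let $\sigma_n$
be the uniform grid with $n$ intervals, and put
\[
 G^n=n^{-2}\sum_r\lambda_r\big(Q^{\pi_r\cup\sigma_n}-Q^{\sigma_n}\big).
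\]
For large $n$, this is a convex combination of timing trades of mesh at most
$T/n$, by \eqref{qv}. We have $G^n_t\ge-w(T)^2/n$ and
$G^n_T\ge n^{-2}\bar Q^n-3w(T)^2/n$. This is a timing arbitrage.

\emph{Step 2: a family of trades.}
Let $A$ be an entry of $\X^\pi-\X^\sigma$. Let $\rho$ be the first time at which
$|A_{0,\cdot}|=1$, capped at $T$. We shall construct a convex combination of
timing trades that nearly dominates a multiple of $A_{0,t\wedge\rho}^2$.

Put $\cP_0=\{0,\rho\}$. Obtain $\cP_{k+1}$ from $\cP_k$ by moving from each point
$u$ to the first time at which $|A_{u,\cdot}|\vee|X_{u,\cdot}|$ reaches
$2^{-k-1}$, or to the next point of $\cP_k$ if that comes first. For
$[u,u']\in\cP_{k+1}$ contained in $[s,s']\in\cP_k$, put $a_u=A_{s,u}$. Then $a_u$
is $\cF_u$-measurable and $|a_u|\le2^{-k}$. Define
\[
 G_k(t)=\sum_{[u,u']\in\cP_{k+1}}a_u\,A_{u\wedge t,u'\wedge t}.
\]
By \eqref{select}, a running selected sum of $A$ along $\cP_{k+1}$ is a timing
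trade of mesh at most $|\sigma|$. Indeed, it compares $\sigma\cup\cP_{k+1}$ with
the schedule that also contains the dates of $\pi$ in the selected intervals.
Since
\[
 a_u=\int_0^{2^{-k}}(\one_{\{a_u>y\}}-\one_{\{a_u<-y\}})\,dy,
\]
the process $G_k$ is a mixture of such trades, of total mass $2^{1-k}$.

Put $c_k=2-2^{-k/2}$. Rounding the stakes $a_u$ shows that
$\frac18\sum_{k<m}c_kG_k$ is a uniform limit of finite convex combinations of
timing trades of mesh at most $|\sigma|$.

\emph{Step 3: a pathwise lower bound.}
Fix $t$ and stop all dates at $t$. Let $N_k$ be the number of nondegenerate
intervals of $\cP_k$. Write $\pi(u)$ and $\sigma(u)$ for the first dates of $\pi$
and $\sigma$ at or after $u$. Summing over $[u,u']\in\cP_k$, define
\[
 V_k=\sum A_{u,u'}^2,\quad Q_k=\sum|X_{u,u'}|^2,\quad
 R_k=\sum\big(|X_{u,\pi(u)\wedge u'}|^2+|X_{u,\sigma(u)\wedge u'}|^2\big).
\]
Within an interval of $\cP_{k-1}$, every subinterval except the last ends by
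reaching the threshold. So $n_k=4^{-k}N_k$ satisfies
\begin{equation}\label{count}
 n_0\le1,\qquad n_k\le\tfrac14n_{k-1}+V_k+Q_k .
\end{equation}

With $s,u,u'$ as in Step 2, put $\delta_u=\delta A_{s,u,u'}$. Then
$A_{s,u'}=a_u+A_{u,u'}+\delta_u$ and $|\delta_u|\le3\cdot2^{-k}$. Squaring and
telescoping gives
\[
 V_k-V_{k+1}=2G_k+e_k,\qquad |e_k|\le6\cdot2^{-k}\sum_u|\delta_u| .
\]
Assume $w\le1$. The first term of \eqref{defect} cancels in $A$, so
\[
 |\delta_u|\le(w\wedge\osc(s,u))
 \big(|X_{u,\pi(u)\wedge u'}|+|X_{u,\sigma(u)\wedge u'}|\big).
\]
Also $w\wedge\osc(s,u)\le\sqrt{2w}\,2^{-k/2}$. By Cauchy--Schwarz,
$|e_k|\le C\sqrt w\,2^{-k/2}(n_{k+1}+R_{k+1})$. Together with \eqref{count}, this
yields
\[
 \sum_{k<m}c_k|e_k|
 \le C\sqrt w\Big(1+\sum_{k=1}^m2^{-k/2}(V_k+Q_k+R_k)\Big).
\]
On the other hand, summation by parts gives
\[
 \sum_{k<m}c_k(V_k-V_{k+1})
 =V_0+(\sqrt2-1)\sum_{k=1}^m2^{-k/2}V_k-c_mV_m .
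\]
When $w$ is below an absolute constant, the middle term absorbs the terms $V_k$ in
the error. For all $t$ and $m$ we then have
\begin{equation}\label{pathwise}
 2\sum_{k<m}c_kG_k(t)\ge A_{0,t\wedge\rho}^2-2V_m
 -C\sqrt w\Big(1+\sum_{k=1}^m2^{-k/2}(Q_k+R_k)\Big).
\end{equation}

\emph{Step 4: conclusion.}
Uniformly in $t$, $Q_k+R_k$ is at most $3w(T)^2$ plus the sum of three terminal
realised variances. By Step 1, the last bracket in \eqref{pathwise} is tight,
uniformly in $m$. The germ $A$ vanishes on intervals with no date of $\pi$ in
their interior, so $V_m\le4^{-m}\#\pi$.

Choose $m$ large and the rounding fine, depending on the index of the sequence. We
obtain finite convex combinations $G$ of timing trades, of vanishing mesh, with
\[
 16\,G_t\ge A_{0,t\wedge\rho}^2-o_\bP(1)\quad\text{uniformly in }t .
\]
By (a), $G_T\to0$, and hence $A_{0,\rho}\to0$. Since $|A_{0,\rho}|=1$ on
$\{\rho<T\}$, it follows that $A_{0,T}\to0$.

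\section{Balanced Lifts}\label{app:balanced}

Suppose that a lift satisfies \eqref{B1}. The group $\R^d\times\R^{d\times d}$,
with the product given by Chen's relation, carries a left-invariant metric for
which the distance from $(x,A)$ to the identity is comparable to $|x|+|A|^{1/2}$
\cite[Ch.~2]{FH}. Thus Lemma~\ref{lem:JN} applies to $s\mapsto(Z_s,\Z_{0,s})$. By
Kolmogorov's criterion, on bounded intervals this path is H\"older of every order
below $1/2$, and its H\"older norms have all moments.

For rational $h>0$, take optional versions of the conditional expectations in
\[
 D_h(s)=|\E[Z_{s,s+h}\mid\cG_s]|^2+|\E[\Z_{s,s+h}\mid\cG_s]|,
\]
and put $\eta_\delta(s)=\sup_{h\le\delta}D_h(s)/h$, the supremum being over
rationals. We may take $\eta_\delta\le L$. Condition \eqref{B2} says that
$\eta_\delta\downarrow0$ almost everywhere as $\delta\downarrow0$. By continuity
in $h$, for each finite stopping time $\theta$ and each real $h\le\delta$,
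\begin{equation}\label{eta}
 |\E[Z_{\theta,\theta+h}\mid\cG_\theta]|^2
 +|\E[\Z_{\theta,\theta+h}\mid\cG_\theta]|\le h\,\eta_\delta(\theta)
 \quad\text{a.s.}
\end{equation}

\subsection{(e) Implies (d)}

\emph{Step 1: the lift.}
Let $\sigma\subset\pi$, and let $\rho$ be the first time at which
$|\X^\pi_{0,\cdot}-\X^\sigma_{0,\cdot}|$ reaches a given level, capped at $T$. By
\eqref{select}, the difference at time $\rho$ is a difference of terminal gains of
two schedules of mesh at most $|\sigma|$. Hence (e) implies that
$\X^\pi_{0,\cdot}$ converges uniformly. By \eqref{defect}, $\X^\pi_{s,t}$
converges uniformly in $(s,t)$, and the limit $\X$ is a lift.

Let $|\pi|\to0$ in \eqref{select}. We find that the selected sums of $\X$ are
tight over all schedules, and that they tend to zero with the mesh.

Stop when $|X|+|\X_{0,\cdot}|$ first reaches $b$. The stopped price still
satisfies (e), with the stopped lift as its limit. So we may assume that $X$ and
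$\X$ are bounded. Lemma~\ref{lem:comp}(iii) gives $\sum|\X_i|^2\to0$ and
$\sum|\E_i\X_i|\to0$ as the mesh vanishes. Proposition~\ref{prop:reg} then
provides a time change satisfying \eqref{B1}.

\emph{Step 2: the drift of the price.}
Let $\mu_i=\E_iX_i$. Let $\beta_i$ be the first time after $\tau_i$ at which
$|X_{\tau_i,\cdot}|=|\mu_i|/2$, capped at $\tau_{i+1}$. Put
$\xi_i=X_{\tau_i,\beta_i}\otimes X_{\beta_i,\tau_{i+1}}$.

Inserting $\beta_i$ only on an event $\Gamma_i\in\cF_{\beta_i}$ gives a schedule,
and changes the terminal gain by $\sum\one_{\Gamma_i}\xi_i$. By (e) these sums
tend to zero with the mesh. Apply Lemma~\ref{lem:comp}(iii) in the filtration
$(\cF_{\beta_i})$. It gives $\sum\nu_i\to0$, where
\[
 \nu_i=|\E[\xi_i\mid\cF_{\beta_i}]|
 =\tfrac12|\mu_i|\,\big|\E[X_{\beta_i,\tau_{i+1}}\mid\cF_{\beta_i}]\big| .
\]
The second equality also holds on $\{\beta_i=\tau_{i+1}\}$, where both sides
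vanish. Since $|X_{\tau_i,\beta_i}|\le|\mu_i|/2$, we have
$\E_i\nu_i\ge|\mu_i|^2/4$. A second application of Lemma~\ref{lem:comp}(iii), to
the nonnegative sequence $(\nu_i)$, yields
\begin{equation}\label{energy}
 \sum_i\big(|\E_iX_i|^2+|\E_i\X_i|\big)\to0
 \quad\text{as the mesh vanishes.}
\end{equation}

\emph{Step 3: almost every time.}
Suppose that \eqref{B2} fails. Then there are $S,\varepsilon>0$ such that, for
every $\delta$, the set $\{(s,\omega):s\le S,\ \eta_\delta(s)>\varepsilon\}$ has
measure greater than $\varepsilon$.

Fix $\delta\le1$. Choose a finite set $F$ of rationals in $(0,\delta]$ such that
the set where $s\le S$ and $\max_{h\in F}D_h(s)/h>\varepsilon$ still has measure
greater than $\varepsilon$. Call its points bad. Choose $\kappa$ with
$F\subset\kappa\mathbb N$. By averaging over translations, some grid
$u+\kappa\mathbb N_0$, $0\le u<\kappa$, has $\E[\kappa N]>\varepsilon$, where $N$
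is the number of its bad points.

Start at $u$ and move along this grid until $S$ is passed. From a bad point $s$,
jump to $s+h$, where $h$ is the least element of $F$ with $D_h(s)>\varepsilon h$.
From any other point, jump to $s+\kappa$. This defines finitely valued
$\cG$-stopping times. Their images under $\gamma$ are $\cF$-stopping times with
gaps at most $\delta$, and we complete them to a schedule of mesh at most
$\delta$.

Every bad grid point is covered by a jump of the first kind. So the sum in
\eqref{energy} is at least $\varepsilon\kappa N$. But $\kappa N\le S+1$ and its
mean exceeds $\varepsilon$, so it cannot tend to zero in probability as
$\delta\to0$. This contradiction proves (d).

\subsection{(d) Implies (a) and (c)}

Assume first that the lift is balanced, and fix $S>0$. We prove that
\begin{equation}\label{key}
 \sup_\pi\E\Big[\one_{\{\zeta\le S\}}\sum_i|\X_i|\Big]<\infty,\qquad
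 \lim_{|\pi|\to0}\E\Big[\one_{\{\zeta\le S\}}
 \sup_t|\X^\pi_{0,t}-\X_{0,t}|\Big]=0 .
\end{equation}
The times $\theta_i=S\wedge\inf\{s:\gamma_s\ge\tau_i\}$ are $\cG$-stopping times.
On $\{\zeta\le S\}$ we have $\Z_{\theta_i,\theta_{i+1}}=\X_i$. The first bound
therefore follows from \eqref{JN2}.

For the second, Chen's relation gives
$\X_{0,t}-\X^\pi_{0,t}=\sum_{i<k}\X_i+\X_{\tau_k,t}$ for
$t\in[\tau_k,\tau_{k+1}]$. The last term is negligible by uniform continuity and
dominated convergence. Insert among the $\theta_i$ a uniform grid of $[0,S]$ with
step $\delta$. On $\{\zeta\le S\}$ this changes the partial sums by at most
$(S/\delta)w(|\pi|)^2$, which is negligible for fixed $\delta$.

It thus suffices to show that $\E\max_k|\sum_{i<k}\Z_i|\to0$ as $\delta\to0$,
uniformly over $\cG$-schedules $(\theta_i)$ of $[0,S]$ with mesh at most $\delta$.
Here $\Z_i=\Z_{\theta_i,\theta_{i+1}}$. Put $m_i=\E[\Z_i\mid\cG_{\theta_i}]$. By
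Davis' inequality and Cauchy--Schwarz,
\[
 \E\max_k\Big|\sum_{i<k}\Z_i\Big|
 \le C\Big(\E\max_i|\Z_i|\cdot\E\sum_i|\Z_i|\Big)^{1/2}+C\,\E\sum_i|m_i| .
\]
The first term tends to zero by the H\"older bound and \eqref{JN2}.

To bound the drift, consider one interval $[\theta,\theta']$ of the schedule. Let
$\Delta=\theta'-\theta$ and $M=\sup_{u\le\Delta}|Z_{\theta,\theta+u}|$. Fix
$\varepsilon\in(0,1)$ and $y\in[0,1)$. For each integer $k$ put
$u_k=(1+\varepsilon)^{k+y}$ and $t_k=\theta+u_k$.

The time $\theta''=\inf\{t_k:t_k\ge\theta'\}$ is a stopping time, and
$\theta''-\theta'\le\varepsilon\Delta$. Chen's relation and \eqref{JN2} give
$\E|\Z_{\theta,\theta''}-\Z_{\theta,\theta'}|\le C\sqrt\varepsilon\,\E\Delta$.
Moreover,
\[
 \Z_{\theta,\theta''}=\sum_k\one_{\{u_k<\Delta\}}
 \big(\Z_{t_k,t_{k+1}}+Z_{\theta,t_k}\otimes Z_{t_k,t_{k+1}}\big),
\]
where the series converges absolutely in $L^1$ by \eqref{JN1}. Condition the
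$k$th term on $\cG_{t_k}$ and apply \eqref{eta} with $h=\varepsilon u_k$. This
gives
\[
 \E\big|\E[\Z_{\theta,\theta''}\mid\cG_\theta]\big|
 \le\E\sum_k\one_{\{u_k<\Delta\}}\Big(\varepsilon u_k\eta_\delta(t_k)
 +M\sqrt{\varepsilon u_k\eta_\delta(t_k)}\Big).
\]
Averaging over $y$ turns the sum into an integral against
$du/(u\log(1+\varepsilon))$. Since $\log(1+\varepsilon)\ge\varepsilon/2$, we get
\[
 \E\big|\E[\Z_{\theta,\theta'}\mid\cG_\theta]\big|
 \le C\sqrt\varepsilon\,\E\Delta+2\,\E\int_0^\Delta\Big(\eta_\delta(\theta+u)
 +M\sqrt{\frac{\eta_\delta(\theta+u)}{\varepsilon u}}\Big)du .
\]
Now $\int_0^\Delta(M/\sqrt u)^{3/2}du=4M^{3/2}\Delta^{1/4}\le3M^2+\Delta$. By
\eqref{JN2}, the expectations of these quantities sum to at most $CS$ over the
schedule. H\"older's inequality yields
\[
 \E\sum_i|m_i|\le C\sqrt\varepsilon\,S+2\,\E\int_0^S\eta_\delta
 +C\varepsilon^{-1/2}S^{2/3}\Big(\E\int_0^S\eta_\delta^{3/2}\Big)^{1/3}.
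\]
Let $\delta\to0$, using \eqref{B2} and dominated convergence, and then let
$\varepsilon\to0$. This proves \eqref{key}.

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Assume (d). Then \eqref{key} holds with $\{\zeta\le S\}$ replaced by events of
probability arbitrarily close to one, which do not depend on the schedule. The
second part of \eqref{key} passes to convex combinations of timing trades, which
proves (a).

The H\"older bounds show that $\mathbf X$ is a $p$-rough path for every $p>2$. For
a controlled path, the difference between the rough integral and the trading gain
is $\sum_iY'_{\tau_i}\X_i+o_\bP(1)$. Approximate $Y'$ by a step function with $N$
equal steps, and let $w_{Y'}$ be its modulus of continuity. Then
\[
 \Big|\sum_iY'_{\tau_i}\X_i\Big|\le w_{Y'}(T/N)\sum_i|\X_i|
 +2N\sup|Y'|\,\max_k\Big|\sum_{i<k}\X_i\Big| .
\]
By \eqref{key}, letting $|\pi|\to0$ and then $N\to\infty$ proves (c).

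Applying (c) to the linear strategies gives (b). With the implications already
proved, (a)--(e) are equivalent.

By \eqref{key} and \eqref{defect}, any locally balanced lift is the uniform limit
of $\X^\pi$, so it is unique. Theorem~\ref{thm:bounded} and interpolation upgrade
this to convergence in $p/2$-variation. Finally, applying (c) to the linear
strategies multiplied by a smooth function $\phi(t)$ determines the Young
integrals $\int\phi\,d\X_{0,\cdot}$. So the lift in (c) is unique too.
\end{proof}

\section{The Tangent Process}\label{app:tangent}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
By localisation we may assume that the lift is balanced. Put
$[Z]_s=[X]_{\gamma_s}$ and $\theta_t=\inf\{s:\gamma_s\ge t\}$. Call $s$ good if
$[Z]$ is differentiable at $s$ and $h^{-1}\int_s^{s+h}\eta_h(r)\,dr\to0$ as
$h\downarrow0$.

Almost surely, almost every $s$ is good. This follows from \eqref{B2} and
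Lebesgue's differentiation theorem, applied to each $\eta_{1/m}$. Since $\gamma$
is Lipschitz and $\gamma_{\theta_t}=t$, the time $\theta_t$ is good for almost
every $t$. By Fubini's theorem, for almost every deterministic $t$, a.s.\
$\theta=\theta_t$ is good and the increasing function $\theta_\cdot$ has a finite
derivative $c$ at $t$.

Fix such a $t$, and let $a$ be the derivative of $[Z]$ at $\theta$. As left
derivatives, $a$ and $c$ are $\cG_\theta$-measurable. Also
$\cF_t\subset\cG_\theta$, and $\alpha_t=ac$. Let $\xi$ be an $\cF_t$-measurable
real random variable, and define
\[
 Z^h_{u,v}=h^{-1/2}Z_{\theta+hu,\theta+hv},\qquad
 \Z^h_{u,v}=h^{-1}\Z_{\theta+hu,\theta+hv}.
\]
By \eqref{JN1} and Kolmogorov's criterion, these rough paths are tight on bounded
intervals in every H\"older topology of order below $1/2$, with uniformly bounded
moments. Let $(\xi,a,c,B,\B)$ be a limit in law of $(\xi,a,c,Z^h,\Z^h)$ along a
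sequence $h\to0$.

By \eqref{eta}, for $u<v$,
\[
 \E\big|\E[Z^h_{u,v}\mid\cG_{\theta+hu}]\big|^2
 +\E\big|\E[\Z^h_{u,v}\mid\cG_{\theta+hu}]\big|
 \le v\,\E\,\eta_{hv}(\theta+hu).
\]
Since $\theta$ is good, the integral of the right side over $u\in[0,v]$ tends to
zero. Let $\Psi_u$ be a fixed bounded continuous function of $(\xi,a,c)$ and of
the path $(B,\B_{0,\cdot})$ stopped at $u$. Fatou's lemma gives
$\E[\Psi_uB_{u,v}]=0$ and $\E[\Psi_u\B_{u,v}]=0$ for almost every $u$, and hence
for all $u$ by continuity. By Chen's relation, $B$ and $\B_{0,\cdot}$ are
martingales in the filtration generated by the limit, with $(\xi,a,c)$ known at
time zero.

Differentiability of $[Z]$ at $\theta$ gives
$B_u\otimes B_u-\B_{0,u}-\B_{0,u}^\top=au$. By L\'evy's theorem, conditionally on
$(\xi,a,c)$, $B$ is a Brownian motion with covariance $a$.

The process $\B_{0,\cdot}-\int_0^\cdot B\otimes dB$ is a continuous local
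martingale. Its increments are differences of the second levels of two lifts of
$B$, so it is locally H\"older of some order greater than $1/2$. It therefore has
zero quadratic variation, and vanishes. This identifies the limit uniquely.

Finally, the process in the theorem is $(Z^h_{0,\cdot},\Z^h_{0,\cdot})$ evaluated
at the times $(\theta_{t+hu}-\theta_t)/h$. These converge to $cu$, uniformly for
$u\in[0,1]$. The limit is therefore the It\^o lift of a Brownian motion with
covariance $ac=\alpha_t$.
\end{proof}

\end{document}
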